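\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Universal Approximation with Four Neurons per Layer\\ and Nearly Linearly Many Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
A deep network that is much narrower than its input dimension $d$ can be universal only if shortcuts deliver the input to it repeatedly. Fan, Xiong and Wang built such a network with four quadratic neurons per layer and pointed to a trade-off between width and shortcuts, without quantifying it. We study four questions about this trade-off:
(1) Kolmogorov's superposition formula can be evaluated in constant memory with about $2d^2$ readings of the input. Can far fewer readings represent every continuous function?
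(2) How many shortcuts suffice at width four, for every target and every accuracy?
(3) Can quadratic neurons manage with substantially fewer shortcuts than conventional neurons?
(4) Is it enough to read the input a bounded number of times?
We prove that every continuous function of $d$ variables is computed exactly by continuous updates of two real registers from $d^{1+o(1)}$ fixed linear readings. Hence $d^{1+o(1)}/w$ shortcuts give uniform universal approximation at every width $4\le w\le d$. The exponent is optimal for both kinds of neurons. For conventional neurons the $o(1)$ cannot be removed: constant width requires $\Omega(d\log d/\log\log d)$ shortcuts, whatever the depth, the weights and the continuous activation.
\end{abstract}

\section{Introduction}

Depth can replace width in a neural network, but only up to a point. ReLU networks of width slightly above the input dimension $d$ are universal approximators [2--5], and for uniform approximation of scalar functions the threshold is exactly $d+1$ [3]. Below width $d$, the first layer discards information that no later layer can restore. Shortcuts offer a way around this obstacle. The residual network of Lin and Jegelka [6] is universal in $L^1$ with one neuron per block, but it carries a $d$-dimensional vector past every block.

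Fan, Xiong and Wang [1] proposed a sparser design in their study of quadratic networks. They approximate a radial function by a module of width four, send the input to each module through a shortcut, and add the outputs. Comparing the result with [2] and [6], they observe that width is traded against the density of shortcuts. The number of their modules, and so of their shortcuts, depends on the target and the accuracy. In a separate result they use Kolmogorov's theorem [8] to construct a universal approximator with a fixed layout.

These two parts of [1] suggest a quantitative problem. Kolmogorov's formula can be evaluated one term at a time, keeping only an inner and an outer partial sum. Thus $d(2d+1)$ shortcuts suffice at constant width, for all targets and accuracies. At width $w$, accumulating several inner sums together gives $O(d^2/w^2)$ shortcuts. The evident lower bound is only $d/w$. There is good reason to expect the quadratic bound to be the truth, since the number $2d+1$ of inner sums cannot be reduced [10], and each of them reads the whole input. We therefore ask:
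(1) can every continuous function be represented in constant memory with far fewer than $d^2$ readings?
(2) how many shortcuts suffice at width four?
(3) can quadratic neurons save substantially on shortcuts?
(4) do $O(d)$ shortcuts suffice at constant width?

Our contribution is to determine the exponent of the trade-off. At width $4\le w\le d$, the least number $S$ of shortcuts that gives uniform universal approximation satisfies
\[
w\cdot S=d^{1+o(1)},
\]
for conventional and for quadratic neurons. The first theorem is the main one. It is an exact superposition theorem that uses two registers and nearly linearly many readings. Its proof rests on the fact that whatever a suitably designed continuous memory forgets can be found again in the fine digits of the input. The second theorem converts this representation into networks of width four. The third gives the matching exponent for quadratic neurons. The fourth shows that conventional networks of width $d^{o(1)}$ need $wS/d\to\infty$.

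Several earlier results are related to ours but count other resources. Yarotsky [11] and Shen, Yang and Zhang [12] derive from Kolmogorov's theorem universal networks with $O(d^2)$ neurons and special continuous activations. Maiti, Michelle and Yang [13] reduce the number of distinct parameters to $O(d)$, but still evaluate inner functions $d(2d+1)$ times. Cheng, Wang and Wang [14] reach $d+1$ neurons with a discontinuous activation. Discontinuity, like an $L^p$ error criterion, allows the input to be packed into one number in a single pass, which removes the difficulty studied here. Zhou, Zhou and Yang [7] study the minimum width of a residual stream, which is at least $d$. We know of no earlier subquadratic upper bound or superlinear lower bound for the number of shortcuts at constant width.

We borrow several tools. The use of Baire category for superpositions follows Kahane [9], and the dual formulation with measures follows Sternfeld [10]. Lemma 3 adapts to higher dimensions an argument of Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y and \v{S}kovro\v{n} [15] on generic projections of finite planar sets. One of its uses here is a real analogue of list recovery [16]. Theorem 4 combines the cubes of multiparty communication complexity [17] with a Borsuk--Ulam theorem [18]. Communication with real-valued messages goes back to Abelson [19].

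\section{Preliminaries}

Throughout, $X=[-1,1]^d$, and approximation is in the uniform norm. The symbol $\avg$ denotes an average over a finite index set. All implied constants are absolute.

\head{Quadratic Neuron:} As in [1], a quadratic neuron applies an activation function to
\[
(w_r\cdot z+b_r)(w_g\cdot z+b_g)+\sum_i w_{b,i}z_i^2+c,
\]
where $z$ is its input vector. A conventional neuron applies the activation to an affine function of $z$, which is a special case.

\head{Network with Shortcuts:} A network of width $w$ has hidden layers $h_1,h_2,\dots$ of at most $w$ neurons each. Its output is an affine function of the last layer. The neurons of layer $l$ receive either $h_{l-1}$ alone or the pair $(h_{l-1},x)$. In the second case the layer has a \emph{shortcut}. The first layer counts as one shortcut. There are no other skip connections. We say that $S$ shortcuts \emph{suffice} at width $w$ if these networks, with at most $S$ shortcuts and arbitrary depth, are dense in $C(X)$.

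\head{Chain and Scheme:} A \emph{reading} is the value of a linear form at $x$. A \emph{chain} of length $N$ is a function $s=s_N$ defined by
\[
s_0=0,\qquad s_t=G_t\big(s_{t-1},\ell_t(x)\big)\quad(1\le t\le N),
\]
with linear forms $\ell_t$ and continuous real \emph{gates} $G_t$. A \emph{scheme} is a finite set of chains together with a finite set of \emph{features} $\varphi=(s,\ell)$, where $s$ is one of the chains and $\ell$ is a linear form. Its \emph{cost} is the total length of the chains plus the number of features. Composing a scheme with a linear map gives a scheme of the same cost.

A scheme is \emph{complete} on a cube $Q$ if every $f\in C(Q)$ can be written as
\begin{equation}\label{eq:rep}
f=\sum_\varphi g_\varphi\circ\varphi,\qquad g_\varphi\in C(\R^2).
\end{equation}
The right side can be evaluated with one register for the current chain and one for the running sum. The number of readings is the cost.

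\head{Kolmogorov's Theorem [8]:} On a cube in $\R^n$ there are continuous functions $\psi_{qp}$ such that every continuous $f$ equals $\sum_{q=1}^{2n+1}g_q(\sum_{p=1}^n\psi_{qp}(x_p))$ for some continuous $g_q$. In particular, there is a complete scheme of cost $(2n+1)(n+1)$.

\head{Duality:} For a finite signed Borel measure $\mu$, let $\|\mu\|$ be its total variation and $\varphi_*\mu$ its image under $\varphi$. A bounded operator between Banach spaces is onto if and only if its adjoint is bounded below. Hence a scheme is complete on $Q$ if and only if there is $C<\infty$ such that
\begin{equation}\label{eq:dual}
\|\mu\|\le C\sum_\varphi\|\varphi_*\mu\|\qquad\text{for every $\mu$ on $Q$.}
\end{equation}

\head{Heavy Values:} Let $\nu$ be a probability measure on $Q$, and let $\varphi,\psi$ be continuous maps from $Q$ to Euclidean spaces. Write $\nu_a$ for the regular conditional distribution of $\nu$ given $\varphi=a$. We say that $\psi$ is \emph{$\theta$-heavy at $x$ given $\varphi$} if
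\[
\nu_{\varphi(x)}\{x':\psi(x')=\psi(x)\}\ge\theta .
\]
This is a Borel condition on $x$. For a bounded Borel function $\sigma$ we will use the identity
\begin{equation}\label{eq:dis}
\|(\varphi,\psi)_*(\sigma\nu)\|=\int\|\psi_*(\sigma\nu_a)\|\,d(\varphi_*\nu)(a).
\end{equation}
Both sides equal $\mathbb E_\nu\big|\mathbb E_\nu[\sigma\mid\varphi,\psi]\big|$.

\head{Max--min String:} A max--min string starts with an affine function and repeatedly takes the maximum or the minimum of the current function with another affine function. Such strings are dense in the continuous functions on any compact subset of a Euclidean space [3].

\section{Four Theorems}

We state all four theorems before proving them. For $d\ge3$ and a sufficiently large absolute constant $C_0$, put
\[
\Gamma(d)=\exp\big(C_0(\log d)^{2/3}(\log\log d)^{1/3}\big)=d^{o(1)}.
\]

\medskip\noindent\textit{Theorem 1: There is a complete scheme on $[-1,1]^d$ of cost at most $d\,\Gamma(d)$. That is, every continuous function has an exact representation \eqref{eq:rep} with at most $d\,\Gamma(d)$ readings, in which only the outer functions $g_\varphi$ depend on the target.}

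\medskip\noindent\textit{Theorem 2: For every $w\ge4$, $\lceil d\,\Gamma(d)/(w-3)\rceil$ shortcuts suffice for conventional ReLU networks of width $w$, and hence for quadratic ones. The weights on the shortcuts can be fixed independently of the target and the accuracy.}

\medskip\noindent\textit{Theorem 3: For any activation function, if $S$ shortcuts suffice for quadratic networks of width $w$, then $3wS\ge d-1$.}

\medskip\noindent\textit{Theorem 4: There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $1\le w\le d$. For any continuous activation function, if $S$ shortcuts suffice for conventional networks of width $w$, then}
\[
S\ \ge\ c\,\frac dw\cdot\frac{\log d}{\log(w\log d)}.
\]

\subsection{Theorem 1}

\head{Key Idea for Proving Theorem 1:} A chain can pack approximate values of many readings into one real number. Continuity forces thin transition zones in which the packed values are lost, and one degree of freedom in $x$ is enough to spoil one chain. Kolmogorov's construction therefore uses more chains than there are degrees of freedom. We use far fewer long chains, and we allow all of them to be spoiled.

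To make up for this, we let the position of each zone depend on what the chain remembers. A reading can then spoil a chain only by lying in a tiny interval that identifies the lost values. Different chains are spoiled by different readings, so every lost value has many copies in the input (Lemma 1). A small random window of readings finds most of these values. It cannot tell true copies from accidental ones, so it only yields a short list of candidates for $x$. On a short list, however, generic linear forms cause little cancellation (Lemma 3). This reduces the problem to problems of much smaller dimension, while the sum of their dimensions grows only slightly (Lemma 4). We then recurse. We work with the dual inequality \eqref{eq:dual}, where approximate lists at all scales become exact atoms (Lemma 2).

\head{Lemma 1:} Let $1\le n<N$ and $K\ge1$. There are chains $s^1,\dots,s^K$ on $[0,1]^N$, each reading $y_1,\dots,y_N$ in this order, with the following property. For every $\epsilon>0$ there are Borel maps $\Lambda_\kappa:[0,1]\to\R^n$ and $D_{u,v}:[0,1]\to\R^N$ such that every $y\in[0,1]^N$ satisfies at least one of the following.
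\begin{itemize}
\item[(A)] For some $\kappa$, the vector $\Lambda_\kappa(s^\kappa(y))$ is within $\epsilon$ of $(y_{N-n+1},\dots,y_N)$ in every coordinate.
\item[(B)] For every $u\le N-n$ there are at least $K$ indices $v$ such that some entry of $D_{u,v}(y_v)$ is within $\epsilon$ of $y_u$.
\end{itemize}

\noindent Proof: The tuples of $KN$ continuous gates $[0,1]^2\to[0,1]$ form a complete metric space. By Baire's theorem, it suffices to show for fixed $\epsilon$ that the tuples with the stated property contain a dense open set. Take any tuple $(G^\kappa_t)$ and any $\eta>0$. We replace its gates in the order $t=1,\dots,N$, treating all $\kappa$ together at each step. We omit $\kappa$ from the notation when only one chain is involved.

\emph{Invariant.} At step $t$ we will define sets $Z^1_t,\dots,Z^K_t\subset\R$ that are pairwise disjoint. For chain $\kappa$ we will also define a finite set $\mathcal C_t$ of numbers and a finite set $\mathcal A_t$ of nonconstant affine functions of one variable, such that at every $y$
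\begin{equation}\label{eq:inv}
s_t\in\mathcal C_t,\quad\text{or}\quad s_t=\alpha(y_v)\ \text{ for some $\alpha\in\mathcal A_t$ and some $v\le t$ with $y_v\in Z^\kappa_v$.}
\end{equation}
We start with $\mathcal C_0=\{0\}$ and $\mathcal A_0=\emptyset$.

\emph{The new gate.} Cover $[0,1]^2$ by finitely many open rectangles $R=(c,c')\times(e,e')$, each meeting the square. Call $c,c'$ the abscissae of $R$ and $e,e'$ its heights. Take the rectangles so small that $G_t$ oscillates by less than $\eta/2$ on each, and that their sides are shorter than $\epsilon$ and than every gap between the labels of step $t-1$. Give them distinct \emph{labels} $p_R\in(0,1)$ with $|p_R-G_t|<\eta$ on $R\cap[0,1]^2$.

The \emph{marks} of $R$ are its two heights and the numbers $\alpha^{-1}(c),\alpha^{-1}(c')$ for $\alpha\in\mathcal A_{t-1}$. We choose the sides so that no abscissa lies in $\mathcal C_{t-1}$, different rectangles have no common mark, and rectangles of different chains have no common height. This excludes only finitely many hyperplanes in the space of side coordinates.

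For small $\gamma>0$, let $Z^\kappa_t$ be the open $\gamma$-neighborhood of the heights of chain $\kappa$ at step $t$. Let $I(R)$ be the set of numbers $\xi$ such that $\xi$ is at distance less than $\gamma$ from a height of $R$, or $\alpha(\xi)$ is at distance less than $\gamma$ from an abscissa of $R$ for some $\alpha\in\mathcal A_{t-1}$. As $\gamma\to0$, the set $I(R)$ shrinks to the marks of $R$. Fix $\gamma$ so small that:
\begin{itemize}
\item[(i)] the sets $Z^\kappa_t$ are disjoint for different $\kappa$;
\item[(ii)] within each chain, the sets $I(R)$ of step $t$ are disjoint for different $R$;
\item[(iii)] every abscissa is at distance more than $\gamma$ from $\mathcal C_{t-1}$;
\item[(iv)] every $z\in[0,1]^2$ satisfies $\dist(z,\R^2\setminus R)\ge\gamma$ for some $R$.
\end{itemize}
The new gate is
\[
G'_t(z)=\max_R\ \min\Big\{p_R,\ \frac{\dist(z,\R^2\setminus R)}{\gamma}\Big\}.
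\]
By (iv), $G'_t(z)$ lies between the labels of two rectangles containing $z$, so $|G'_t-G_t|<\eta$. Put $z_t=(s_{t-1},y_t)$. The value $s_t=G'_t(z_t)$ is a label, or $|y_t-e|/\gamma<1$ for a height $e$, or $|s_{t-1}-c|/\gamma$ for an abscissa $c$. In the second case $y_t\in Z^\kappa_t$, and in the third we apply \eqref{eq:inv} to $s_{t-1}$. This gives \eqref{eq:inv} at step $t$.

\emph{Clean steps.} Call step $t$ \emph{clean} at $y$ if every rectangle $R$ containing $z_t$ has $\dist(z_t,\R^2\setminus R)\ge\gamma$. Then $s_t=p_R$ for some $R\ni z_t$.

For a rectangle $R$ of step $t$ and $u\le t$, define a number $Y_u(R)$ as follows. Let $Y_t(R)$ be the lower height of $R$. For $u<t$, the interval $(c,c')$ contains at most one label $p_{R'}$ of step $t-1$. Put $Y_u(R)=Y_u(R')$ if there is one, and $Y_u(R)=0$ otherwise. By induction on $t-u$,
\begin{equation}\label{eq:decode}
z_t\in R\text{ and steps }u,\dots,t-1\text{ are clean}\quad\Longrightarrow\quad |Y_u(R)-y_u|<\epsilon .
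\end{equation}

\emph{Steps that are not clean.} If step $t$ is not clean, then $z_t$ lies in a rectangle $R$ at distance less than $\gamma$ from one of its sides. We claim that
\begin{equation}\label{eq:copy}
y_v\in Z^\kappa_v\cap I(R)\quad\text{for some }v\le t.
\end{equation}
For a horizontal side, take $v=t$. For a vertical side, (iii) gives $s_{t-1}\notin\mathcal C_{t-1}$, and \eqref{eq:inv} supplies $v$.

\emph{The decoders.} On a small neighborhood of each label $p_R$ of step $N$, let $\Lambda_\kappa$ be the constant $(Y_u(R))_{u>N-n}$. If $\xi\in Z^\kappa_v$, $t\ge u$, and $\xi\in I(R)$ for a rectangle $R$ of chain $\kappa$ and step $t$, let the $t$-th entry of $D_{u,v}(\xi)$ be $Y_u(R)$. By (i) and (ii) this is unambiguous. Set all remaining values to zero.

If the last $n$ steps of some chain are clean at $y$, then \eqref{eq:decode} gives (A). Otherwise fix $u\le N-n$. In each chain $\kappa$, take the first step $t\ge u$ that is not clean. By \eqref{eq:decode} and \eqref{eq:copy}, there is an index $v_\kappa$ with $y_{v_\kappa}\in Z^\kappa_{v_\kappa}$ such that an entry of $D_{u,v_\kappa}(y_{v_\kappa})$ is within $\epsilon$ of $y_u$. By (i) the indices $v_1,\dots,v_K$ are distinct. This gives (B).

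Finally, the same decoders work for all tuples sufficiently close to the new one. Indeed, (B) does not involve the gates, $s^\kappa$ depends continuously on the gates in the uniform norm, and $\Lambda_\kappa$ is constant near each label. \qed

\head{Lemma 2:} Let $\nu,\varphi,\psi$ be as in the definition of heavy values, and let $\epsilon_i\to0$. Let $\mathcal L_i(a)$ be a list of $L$ points that is a Borel function of $a$. Then
\[
\limsup_{i\to\infty}\ \nu\big\{x:\ \dist(\psi(x),\mathcal L_i(\varphi(x)))\le\epsilon_i,\ \text{$\psi$ is not $\theta$-heavy at $x$ given $\varphi$}\big\}\le L\theta .
\]

\noindent Proof: Fix $a$, and delete from $\psi_*\nu_a$ all atoms of mass at least $\theta$. For the remaining measure, every point has a neighborhood of mass less than $\theta$. By compactness, all balls of sufficiently small radius have mass less than $\theta$. So the displayed set has $\nu_a$-measure at most $L\theta$ for all large $i$. Integrate over $a$ and apply the reverse Fatou lemma. \qed

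\head{Lemma 3:} Let $M\ge2$, $m\ge1$ and $k>16\log_2M\cdot\ln(mM)$ be integers. Let $\ell_1,\dots,\ell_{km}$ be linear forms on $\R^m$ whose coefficients are algebraically independent over $\mathbb Q$. Then:
\begin{itemize}
\item[(a)] every set $E\subset\R^m$ with $|E|\le M$ satisfies $\avg_t|\ell_t(E)|\ge\frac34|E|$;
\item[(b)] every signed measure $\rho$ supported on at most $M$ points satisfies $\|\rho\|\le2\avg_t\|(\ell_t)_*\rho\|$.
\end{itemize}

\noindent Proof: (a) Suppose that $E$ violates the bound, and put $N=km$. A fiber of $\ell_t$ containing $r$ points of $E$ contains at least $(r-1)/2$ disjoint pairs. Join these pairs by edges of color $t$. We obtain a multigraph on $E$ with more than $N|E|/8$ edges, in which each color is a matching.

Put $h=N/(8\log_2M)$. Starting from $E$, split a part in two whenever the cut has fewer edges than $h$ times the size of its smaller side. A vertex lies on the smaller side at most $\log_2M$ times, so at most $N|E|/8$ edges are cut in total. Hence some final part $E'$ has at least two points. Since each color is a matching, every cut of $E'$ is crossed by at least $h$ colors.

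Partition the colors at random into $m$ groups of size $k$. Reveal the colors of one group one at a time, and let $r$ be the number of components of $E'$ under the edges inside $E'$ of the revealed colors. If $r\ge2$, each component is left by at least $h$ colors, none of them revealed. So the next color leaves it with probability at least $h/N$. The number of components drops by at least half the number of components that are left. Thus the expectation of $r-1$ is multiplied by at most $1-h/(2N)$. The group fails to connect $E'$ with probability at most $Me^{-k/(16\log_2M)}<1/m$. Hence there is a partition in which every group connects $E'$.

Consider unknown vectors $\xi_p\in\R^m$ for $p\in E'$, with an equation $\ell_t(\xi_p-\xi_q)=0$ for each edge $pq$ of color $t$ inside $E'$. If every form in the $i$-th group is replaced by the $i$-th coordinate, the only solutions are those with all $\xi_p$ equal. So some minor of order $m(|E'|-1)$ is a nonzero integer polynomial in the coefficients of the forms. By algebraic independence, this minor is nonzero for the original forms, and the original system also has only constant solutions. But $\xi_p=p$ is a solution, which is a contradiction.

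(b) On each fiber $\Phi$ of $\ell_t$ we have $|\rho(\Phi)|\ge2\max_{p\in\Phi}|\rho(\{p\})|-|\rho|(\Phi)$. With $E_\tau=\{p:|\rho(\{p\})|>\tau\}$, summing over the fibers gives
\[
\|(\ell_t)_*\rho\|\ge2\int_0^\infty|\ell_t(E_\tau)|\,d\tau-\|\rho\|.
\]
Average over $t$, and use (a) and $\int_0^\infty|E_\tau|\,d\tau=\|\rho\|$. \qed

\medskip
For the reduction, fix an integer $j\ge1$ and an even integer $b\ge2$. Put
\[
n_0=b^{j^2+1},\qquad M=n_0^3,\qquad k=\lceil140(\log_2n_0)^2\rceil,\qquad\delta=\frac{1}{72\cdot2^{j}},
\]
and assume that
\begin{equation}\label{eq:large}
4k^2/\delta<n_0 .
\end{equation}
With these $M$ and $k$, Lemma 3 applies in every dimension $m\le n_0$.

\head{Lemma 4:} Let $n$ be a power of $b$ with $b^{j+1}\le n\le n_0$, and let $Q\subset\R^n$ be a cube. There are a scheme on $Q$ of cost at most $nb^{2j}k^{O(j)}$, linear maps $P_1,\dots,P_F:\R^n\to\R^{n/b^j}$ with $F\le b^{j+1}k^{O(j)}$, and a number $C<\infty$, such that every signed measure $\mu$ on $Q$ satisfies
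\[
\|\mu\|\le C\Big(\sum_\varphi\|\varphi_*\mu\|+\sum_{i=1}^F\|(P_i)_*\mu\|\Big).
\]

\noindent Proof: Put
\[
N=kn,\qquad K=4kb^j/\delta,\qquad\theta=\delta/K,\qquad\theta'=\delta/N^2,\qquad N'=2n/\theta .
\]
Take forms $\ell_1,\dots,\ell_N$ on $\R^n$ as in Lemma 3. Any $n$ of them are linearly independent. Rescale each affinely to a function $y_t:Q\to[0,1]$. Let $s^1,\dots,s^K$ be the chains of Lemma 1 applied to these readings, with the rescaling absorbed in the gates. Take further forms $\ell'_1,\dots,\ell'_{N'}$, any $n$ of which are independent. The features of the scheme are all pairs $(s^\kappa,\ell'_t)$. Its cost is $K(N+N')\le nb^{2j}k^{O(j)}$.

We may assume $\|\mu\|=1$. Write $\mu=\sigma\nu$, where $\nu$ is a probability measure and $|\sigma|=1$.

\emph{Step 1: points detected by the chains.} Let $H$ be the set of points at which the identity map is $\theta$-heavy given $s^\kappa$, for some $\kappa$. Consider a fiber $s^\kappa=a$ in which $\nu_a$ has an atom $x_0$ of mass at least $\theta$. Every other point agrees with $x_0$ on fewer than $n$ of the forms $\ell'_t$. Therefore
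\[
\avg_t\|(\ell'_t)_*(\sigma\nu_a)\|\ge\theta-n/N'=\theta/2 .
\]
Integrating over these fibers and using \eqref{eq:dis}, we obtain
\begin{equation}\label{eq:H}
\nu(H)\le\frac2\theta\sum_{\kappa}\avg_t\|(s^\kappa,\ell'_t)_*\mu\|.
\end{equation}

\emph{Step 2: the remaining points lie on short lists.} A \emph{window} $A$ is a tuple of at most $N$ indices from $\{1,\dots,N\}$, and we write $\ell_A=(\ell_v)_{v\in A}$. A finite family of windows is \emph{spread} if every set of $K$ indices is disjoint from at most a fraction $\delta$ of its members. Call $x$ \emph{$(A,u)$-heavy} if $\ell_u$ is $\theta'$-heavy at $x$ given $\ell_A$. Let $\mathcal G_A$ be the set of points that are $(A,u)$-heavy for at least $N/2$ values of $u$.

Each fiber of $\ell_A$ contains fewer than $M$ points of $\mathcal G_A$. To see this, suppose that $E$ is a set of $M$ such points. Each $\ell_u$ has at most $1/\theta'$ heavy values on the fiber, and $1/\theta'<M/4$ by \eqref{eq:large}. Hence
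\[
\avg_u|\ell_u(E)|\le1/\theta'+M/2<3M/4,
\]
which contradicts Lemma 3(a).

We next show that every spread family satisfies
\begin{equation}\label{eq:good}
\avg_A\nu(Q\setminus\mathcal G_A)\le4\nu(H)+12\delta .
\end{equation}
Apply Lemma 1 with $\epsilon=1/i$, and let $Q_i$ be the set of points of $Q$ at which (A) holds. The point $x$ is an affine function of its last $n$ readings. So Lemma 2, applied to each chain with $L=1$, gives
\[
\limsup_i\nu(Q_i\setminus H)\le K\theta=\delta .
\]
Fix $u\le N-n$. At a point outside $Q_i$, (B) holds. Thus, for all but a fraction $\delta$ of the windows $A$, the value $y_u$ is within $1/i$ of an entry of $(D_{u,v}(y_v))_{v\in A}$. This is a list of at most $N^2$ numbers determined by $\ell_A(x)$. By Lemma 2, the set of points that are this close to the list but are not $(A,u)$-heavy has measure at most $N^2\theta'+o(1)=\delta+o(1)$. Letting $i\to\infty$,
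\[
\avg_A\nu\{x:\ x\text{ is not }(A,u)\text{-heavy}\}\le\nu(H)+3\delta .
\]
A point outside $\mathcal G_A$ fails to be $(A,u)$-heavy for more than $N/2-n\ge N/4$ values of $u\le N-n$. Summing the last inequality over $u$ proves \eqref{eq:good}.

\emph{Step 3: splitting a linear map.} Let $P:\R^n\to\R^m$ be linear, where $m\le n$ is divisible by $2b$, and let $A$ be a window with $m/(2b)$ entries. Take $km$ forms $\lambda_t$ on $\R^m$ as in Lemma 3, and divide them into $2bk$ blocks $B$ of size $m/(2b)$. The \emph{children} of $(P,A)$ are the $2bk$ linear maps
\[
P'=\big(\ell_A,(\lambda_t\circ P)_{t\in B}\big):\R^n\to\R^{m/b}.
\]
Let $\mu'$ be the restriction of $\mu$ to $\mathcal G_A$. By Step 2, its conditional measures given $\ell_A$ are supported on fewer than $M$ points. Apply Lemma 3(b) to their images under $P$, and integrate using \eqref{eq:dis}. This gives
\[
\|P_*\mu'\|\le\|(\ell_A,P)_*\mu'\|\le2\avg_t\|(\ell_A,\lambda_t\circ P)_*\mu'\|\le2\avg_{P'}\|P'_*\mu'\|.
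\]
Since $\|\mu-\mu'\|=\nu(Q\setminus\mathcal G_A)$, it follows that
\begin{equation}\label{eq:split}
\|P_*\mu\|\le2\avg_{P'}\|P'_*\mu\|+3\nu(Q\setminus\mathcal G_A).
\end{equation}

\emph{Step 4: splitting $j$ times.} Let level $0$ consist of $F_0=\lceil8kb\ln N/\delta\rceil$ copies of the identity map of $\R^n$. For $i=1,\dots,j$, give each map of level $i-1$ its own window with $a_i=n/(2b^i)$ entries, and let level $i$ consist of all the children. Level $i$ has $F_i=F_0(2bk)^i$ maps into $\R^{n/b^i}$.

We can choose the windows of each level to be spread, independently of $\mu$. Draw all their entries independently and uniformly. One window misses a given set of $K$ indices with probability at most $e^{-a_iK/N}$. Put $J=\delta F_{i-1}a_iK/N$. By a union bound, the family fails to be spread with probability at most $N^K2^{F_{i-1}}e^{-J}$. Now $a_i/N=1/(2kb^i)$. The choice of $K$ gives $J\ge2F_{i-1}$, and $F_{i-1}\ge F_0b^{i-1}$ gives $J\ge4K\ln N$. The failure probability is therefore at most $\exp\big(J(\frac14+\frac{\ln2}2-1)\big)<1$.

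Let $V_i$ be the average of $\|P_*\mu\|$ over level $i$, so that $V_0=1$. By \eqref{eq:good} and \eqref{eq:split}, we have $V_{i-1}\le2V_i+12\nu(H)+36\delta$. Consequently
\[
1\le2^jV_j+12\cdot2^j\nu(H)+\tfrac12 .
\]
Together with \eqref{eq:H}, this proves the lemma for the maps of level $j$. Their number is $F_j\le b^{j+1}k^{O(j)}$. \qed

\medskip
The point of Step 4 is that a window need only work on average. Each map therefore needs just one window, and the factor $b$ in $F_0$ is paid only once for $j$ splittings.

\head{Proof of Theorem 1:} For bounded $d$, Kolmogorov's theorem suffices once $C_0$ is large. For large $d$, put
\[
j=\big\lceil(\log d/\log\log d)^{1/3}\big\rceil,
\]
and let $b$ be the least even integer with $b^{j^2+1}\ge d$. Then $d\le n_0\le3^{j^2+1}d$ and $k=O(\log^2d)$, so \eqref{eq:large} holds. It suffices to construct a complete scheme on $[-1,1]^{n_0}$ and set the extra coordinates to zero.

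Apply Lemma 4 in dimension $n_0$. Then apply it to each measure $(P_i)_*\mu$, on a cube containing the image of the previous cube under $P_i$, and continue. After $j$ rounds the dimension is $b$, and there we use Kolmogorov's scheme and \eqref{eq:dual}. Pull all the schemes back to $[-1,1]^{n_0}$ and take their union. Composing the finitely many inequalities gives \eqref{eq:dual} for this union, so it is complete.

After $i<j$ rounds there are at most $b^{(j+1)i}k^{O(j^2)}$ subproblems, each of dimension $n_0/b^{ji}$. The schemes that Lemma 4 supplies for them cost at most $n_0b^{i+2j}k^{O(j^2)}$ in total. The final subproblems cost $O(b^2)$ each, and at most $n_0b^{j+1}k^{O(j^2)}$ in total. Hence the cost is at most
\[
n_0\,b^{3j}\,k^{O(j^2)}\le d\exp\Big(O\Big(\frac{\log d}{j}+j^2\log\log d\Big)\Big)\le d\,\Gamma(d).\tag*{\qed}
\]

\subsection{Theorem 2}

\head{Key Idea for Proving Theorem 2:} Two neurons hold the running sum and the state of the current chain, and a third holds the current reading. Every update involves a function of only two of these numbers. A fourth neuron can approximate such a function by a max--min string, using many layers but no shortcut.

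\head{Proof of Theorem 2:} By Theorem 1, $f$ is computed by at most $d\,\Gamma(d)$ instructions of the forms
\[
s\leftarrow G(s,\ell(x))\qquad\text{and}\qquad a\leftarrow a+g(s,\ell(x)).
\]
Initially $a=0$, and $s$ is reset to zero at the start of each chain. Extend all gates continuously to $\R^2$. The registers stay in compact sets and there are finitely many instructions. By uniform continuity, we may replace every $G$ and $g$ by a max--min string while changing the final value of $a$ by less than any prescribed $\epsilon$.

It remains to carry out the new instructions exactly. A bounded quantity passes unchanged through a ReLU neuron if we add a large bias and subtract it in the next layer. We carry $a$, $s$ and a buffer of $w-3$ readings in this way. Suppose that the current value $u$ of a string is an affine function of the present layer, and let $q$ be the next affine function in the string. The one remaining neuron computes $\mathrm{ReLU}(u-q)$ or $\mathrm{ReLU}(q-u)$. Since
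\[
\max\{u,q\}=q+\mathrm{ReLU}(u-q),\qquad\min\{u,q\}=q-\mathrm{ReLU}(q-u),
\]
and the arguments of $q$ are carried along, the new value is an affine function of the next layer. At the end of a string, one more layer updates $s$ or $a$.

A shortcut is needed only to refill the buffer, once in every $w-3$ instructions. Its weights are the linear forms of the scheme, which do not depend on $f$ or $\epsilon$. \qed

\head{Corollary 1:} With the continuous activation of [12], there is a fixed architecture with shortcuts, of width $O(1)$ and depth $O(d\,\Gamma(d))$, that is a universal approximator on $X$.

\noindent Proof: By [12, Theorem 1], networks of width $360$ and depth $11$ with this activation approximate every continuous function on a square. Use them in place of the strings. The activation is the identity on $[0,1]$, so it also carries bounded registers after rescaling. \qed

\subsection{Theorem 3}

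\head{Key Idea for Proving Theorem 3:} A small number of linear and quadratic forms are all constant on some circle. The circle depends on the weights, but it belongs to a compact family of finite dimension. A single polynomial target varies by a definite amount on every member of that family.

\head{Lemma 5:} Let $\mathcal M$ be a compact smooth manifold of dimension less than $J-1$. Let $p_1,\dots,p_J:\mathcal M\to X$ be smooth maps whose values are distinct at each point of $\mathcal M$. Then there are a polynomial $f$ and $\epsilon_0>0$ with the following property. If $g$ is constant on $\{p_1(\omega),\dots,p_J(\omega)\}$ for some $\omega\in\mathcal M$, then $\sup_X|f-g|\ge\epsilon_0$.

\noindent Proof: Let $\Pi$ be the space of polynomials of degree at most $J$. It interpolates arbitrary values at any $J$ distinct points. Hence the pairs $(f,\omega)$ with $f(p_1(\omega))=\dots=f(p_J(\omega))$ form a manifold of dimension $\dim\Pi+\dim\mathcal M-(J-1)<\dim\Pi$. Choose $f$ outside its projection to $\Pi$. The oscillation of $f$ on the $J$ points is a positive continuous function of $\omega$. Let $\epsilon_0$ be half its minimum. \qed

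\head{Proof of Theorem 3:} Suppose that $3wS+1<d$. A neuron with a shortcut depends directly on $x$ only through two linear forms and one quadratic form. So the output of the network is determined by at most $3wS$ real homogeneous forms of degree one or two. Together with $\sum_i\zeta_i^2$ these are fewer than $d$ forms, and they have a common nonzero complex zero $\zeta=u+\mathrm iv$. The last equation makes $u,v$ orthonormal after scaling. Each linear form vanishes at $u$ and at $v$. Each quadratic form, with associated bilinear form $B$, satisfies $B(u,u)=B(v,v)$ and $B(u,v)=0$. Hence the network is constant on the circle $u\cos t+v\sin t$, which lies in $X$.

The orthonormal pairs form a compact manifold of dimension $2d-3$. Lemma 5, applied to $2d$ equally spaced points of the circle, gives a target at distance at least $\epsilon_0$ from all such networks. \qed

\subsection{Theorem 4}

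\head{Key Idea for Proving Theorem 4:} We cut the network into a few consecutive pieces. Each piece is blind to a subspace of dimension at least $d/2$ and passes only $w$ numbers to the next. A Borsuk--Ulam argument then finds a cube, with edges in the blind subspaces, on whose vertices all the messages are constant. The cube has more vertices than the family of all such cubes has parameters, so Lemma 5 applies.

\head{Lemma 6:} Let $V_1,\dots,V_q$ be Euclidean spaces, each of dimension greater than $D$. Let $\{\pm1\}^q$ act by sign changes on the product of their unit spheres. Suppose that $F_1,\dots,F_D$ are continuous real functions on this product with $F_i(\tau v)=\chi_i(\tau)F_i(v)$, where each $\chi_i$ is a nontrivial character. Then they have a common zero.

\noindent Proof: This is a standard Borsuk--Ulam theorem; see [18]. The functions form a section of a sum of $D$ line bundles over a product of projective spaces. Its top Stiefel--Whitney class is a product of $D$ nonzero linear forms in $\mathbb F_2[t_1,\dots,t_q]/(t_1^{\dim V_1},\dots,t_q^{\dim V_q})$. The product is nonzero because its degree is less than every $\dim V_a$. So the section vanishes somewhere. \qed

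\head{Proof of Theorem 4:} Put
\[
L=\log_2d,\qquad q=\lceil\log_2(4dL)\rceil,\qquad h=\lceil\log_2(64wL^2)\rceil,\qquad r=\lfloor q/h\rfloor .
\]
For large $d$ we have $q\le2L$, $qd<2^q<8dL$ and $q^2<d/4$. If $r=0$, then $\log d/\log(w\log d)=O(1)$, and the claim follows from Theorem 3. So let $r\ge1$, which implies $w\le d/2$.

Consider a network with at most $r\lfloor d/(2w)\rfloor$ shortcuts. Cut it into $r$ consecutive pieces, possibly empty, with at most $\lfloor d/(2w)\rfloor$ shortcuts each. Its output is then a function of $z_r$, where
\[
z_0=0,\qquad z_i=\Phi_i(z_{i-1},P_ix)\in\R^w\quad(1\le i\le r),
\]
the maps $\Phi_i$ are continuous, and the maps $P_i$ are linear of rank at most $d/2$.

Partition $\{1,\dots,q\}$ into sets $I_1,\dots,I_r$ of size at least $h$. For $a\in I_i$, let $v_a$ range over the unit sphere of $\ker P_i$. For $e\in\{\pm1\}^q$, put $x_e=q^{-1/2}\sum_ae_av_a$. Define $\bar z_0=0$ and
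\[
m_i(e)=\Phi_i(\bar z_{i-1},P_ix_e),\qquad\bar z_i=\avg_em_i(e).
\]
Changing the signs of the $v_a$ permutes the points $x_e$. By induction, it leaves each $\bar z_i$ unchanged. Hence the Fourier coefficient $\avg_e\chi(e)m_i(e)$ transforms by the character $\chi$. Since $m_i(e)$ does not depend on $(e_a)_{a\in I_i}$, all but at most $2^{q-h}$ of these coefficients vanish identically.

We require all coordinates of the remaining coefficients with $\chi\ne1$ to vanish, and we require $\langle v_a,v_{a'}\rangle=0$ for $a<a'$. Each of these real equations transforms by a nontrivial character. Their number is at most
\[
rw2^{q-h}+q^2\le2L\cdot w\cdot\frac{8dL}{64wL^2}+q^2<\frac d2 .
\]
By Lemma 6 they have a solution. At this solution the $v_a$ are orthonormal and every $m_i$ is constant. By induction, $z_i(x_e)=\bar z_i$ for all $i$ and $e$. Thus the network is constant on the $2^q$ distinct points $x_e\in X$.

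The orthonormal $q$-frames form a compact manifold of dimension at most $qd-1<2^q-1$. By Lemma 5, one polynomial is at distance at least $\epsilon_0$ from all such networks. So universality requires
\[
S>r\Big\lfloor\frac d{2w}\Big\rfloor\ge\frac q{2h}\cdot\frac d{4w}.
\]
Since $q\ge\log_2d$ and $h=O(\log(w\log d))$, the theorem follows. \qed

\section{Discussions and Conclusion}

The first theorem shows that the quadratic number of readings in Kolmogorov's formula is not forced by a lack of memory. Continuity does force a small memory to lose information at some inputs. But those inputs can be made so special that a few further readings recover the loss, up to a short list.

The second and third theorems give the trade-off raised in [1] a definite form. The product of width and number of shortcuts is $d^{1+o(1)}$, and this holds down to the width four used there. No shortcuts are needed for aggregation, and the number of shortcuts does not grow with the accuracy. In this resource, quadratic neurons can improve on conventional neurons by at most a factor $d^{o(1)}$.

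The fourth theorem shows that the factor $d^{o(1)}$ reflects a real obstruction. If a conventional universal architecture takes only $O(d)$ linear measurements of the input, in the sense that $wS=O(d)$, then its width is at least a fixed power of $d$. The proof uses the kernels of linear measurements, and it does not extend to quadratic neurons. We do not know whether $O(d)$ shortcuts suffice for quadratic networks of constant width. A positive answer would separate the two kinds of neurons within the same structure. For conventional networks of constant width, the true overhead lies between a multiple of $\log d/\log\log d$ and $\Gamma(d)$, and we have not determined it.

These results concern memory and access to the input. They give no bound on the depth of the ReLU networks or on the size of their weights, and they do not remove the curse of dimensionality. The gates come from a category argument and may be very irregular. The readings are general linear forms, and it remains open whether nearly linearly many readings of single coordinates suffice in constant memory.

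In conclusion, every continuous function of $d$ variables can be computed with two continuous registers and $d^{1+o(1)}$ linear readings. As a result, $d^{1+o(1)}$ shortcuts are necessary and sufficient for uniform universal approximation with four neurons per layer.

\begin{thebibliography}{99}
\bibitem{r1} F. Fan, J. Xiong, G. Wang. Universal approximation with quadratic deep networks. arXiv:1808.00098, 2018.
\bibitem{r2} Z. Lu, H. Pu, F. Wang, Z. Hu, L. Wang. The expressive power of neural networks: a view from the width. NeurIPS, 2017.
\bibitem{r3} B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
\bibitem{r4} P. Kidger, T. Lyons. Universal approximation with deep narrow networks. COLT, 2020.
\bibitem{r5} S. Park, C. Yun, J. Lee, J. Shin. Minimum width for universal approximation. ICLR, 2021.
\bibitem{r6} H. Lin, S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. NeurIPS, 2018.
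\bibitem{r7} Q. Zhou, X. Zhou, X.-S. Yang. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597, 2026.
\bibitem{r8} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. Dokl. Akad. Nauk SSSR 114, 953--956, 1957.
\bibitem{r9} J.-P. Kahane. Sur le th\'eor\`eme de superposition de Kolmogorov. J. Approx. Theory 13, 1975.
\bibitem{r10} Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. Israel J. Math. 50, 1985.
\bibitem{r11} D. Yarotsky. Elementary superexpressive activations. ICML, 2021. arXiv:2102.10911.
\bibitem{r12} Z. Shen, H. Yang, S. Zhang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. J. Mach. Learn. Res. 23, 2022. arXiv:2107.02397.
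\bibitem{r13} A. Maiti, M. Michelle, H. Yang. Optimal neural network approximation for high-dimensional continuous functions. arXiv:2409.02363, 2024.
\bibitem{r14} Z. Cheng, L.-L. Wang, Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
\bibitem{r15} J. Matou\v{s}ek, A. P\v{r}\'iv\v{e}tiv\'y, P. \v{S}kovro\v{n}. How many points can be reconstructed from $k$ projections? SIAM J. Discrete Math. 22, 2008.
\bibitem{r16} V. Guruswami, P. Indyk. Expander-based constructions of efficiently decodable codes. FOCS, 2001.
\bibitem{r17} L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. J. Comput. System Sci. 45, 1992.
\bibitem{r18} E. Fadell, S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk--Ulam and Bourgin--Yang theorems. Ergodic Theory Dynam. Systems 8*, 1988.
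\bibitem{r19} H. Abelson. Lower bounds on information transfer in distributed computations. J. ACM 27, 1980.
\end{thebibliography}

\end{document}
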